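# Efficient Surrogate-assisted Adaptive Experiments with Outcome-dependent Delays and Continuous Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted response-adaptive (CARA) trials often close before every primary outcome has been reported. Shi, Wei and Wang showed how surrogates can make such trials efficient when covariates and surrogates are discrete and the delay is conditionally independent of both surrogate and outcome. We relax these restrictions and determine the best attainable variance. If every outcome is reported within a known lag shorter than the trial, our design and estimator are efficient under arbitrary dependence between delay, surrogate and outcome, for general covariates, assuming only two moments. We then allow permanent missingness and assume that the delay is ignorable beyond a chosen lag. Suppose there are $d$ continuous variables, and the outcome regression and delay law have Hölder smoothness $\alpha$ and $\beta$. If $\alpha+\beta>d/2$, we attain the semiparametric bound of this model, which includes the bound of Shi, Wei and Wang as a special case. If $\alpha+\beta\le d/2$, ignorability brings no gain: over large Hölder balls, the local minimax variance equals that for arbitrary delays. The lower bounds cover all estimators and all adaptive designs with a given initial randomization period.

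## 1 Introduction

### 1.1 Motivation

A CARA design uses accumulating data to send subjects to the arm where they are most informative. Delayed outcomes complicate this, because subjects who enter late may contribute only a surrogate. Shi, Wei and Wang [21] derived the efficiency bound for the average treatment effect (ATE) in this setting. Their Theorems 1 and 2 give a design and an asymptotically normal estimator for attaining the minimum of that bound.

Their result takes covariates and surrogates to be discrete. It also takes the delay to be independent of the surrogate and the outcome, given the arm and covariates. The latter assumption fails if sicker patients return later, and outcome-dependent delay is listed in [21] as an open direction. We ask what the best attainable variance is without these assumptions, and when an independence assumption really lowers it.

The paper makes two contributions.

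1. On the methodological side, we give one design and estimator for a scale of models running from ignorable to unrestricted delay. The procedure does not use the smoothness of any unknown function. The estimator also applies after any other convergent adaptive design, with no rate or complexity condition on the learned allocation (Theorem 1).

2. On the theoretical side, we prove that the procedure attains the optimized bound (Theorem 2), and we prove matching lower bounds over adaptive designs (Theorem 3). The resulting minimax variance jumps at $\alpha+\beta=d/2$ (Corollary 1). Below this threshold the bound of [21] is in general unattainable uniformly, even where root-$N$ estimation is possible.

### 1.2 Related literature

**CARA designs with incomplete outcomes.** The closest works are [21] and Ma, Wang and Wei [13]. The latter treats several arms and objectives without surrogates. Both assume finitely many strata, fourth moments and conditionally independent delays. Wang et al. [23] study adaptive survival trials under noninformative censoring and $N^{-1/4}$ nuisance rates. Surrogates supplement the primary outcome in [6] and link it to observational data in [7].

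**Outcome-dependent delays.** For nonadaptive trials, Tsiatis and Davidian [22] handle time-lagged outcomes by exploiting independent entry times. Our estimator has the same augmented weighting form, which goes back to [19]. Lindon and Kallus [11] give design-based sequential inference with delays.

**Efficiency under adaptive designs.** Learning the allocation from a first batch is due to Hahn, Hirano and Karlan [4]. Lower bounds over adaptive designs without delays appear in [2, 9], and we use the saddle-point idea of [2]. The pooled estimators of [8, 24] allow continuous covariates under rate or entropy conditions. We avoid such conditions by adapting the replay method of [10].

**Minimal smoothness.** Information bounds need not be attainable [17, 18], although known sampling probabilities can make smoothness unnecessary [16]. For a mean under missingness at random, the threshold $\alpha+\beta=d/2$ is due to Robins et al. [20], and efficiency above it is proved in [12]. We borrow the random-sign perturbations of [20], double cross-fitting [14, 15], and a stochastic geometric series like that of [1]. In [20] the rate deteriorates below the threshold. Here the rate can survive, and we identify the exact constant and a design attaining it.

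## 2 Problem setup

The trial has a fixed number $T$ of stages, with sizes $n_t$ satisfying $n_t/N\to r_t>0$. Subjects are numbered in order of entry, and subject $i$ enters in stage $t(i)$. Each has covariates $X$ and, for $a\in\{0,1\}$, a potential surrogate, delay and outcome $(S(a),D(a),Y(a))$. Subjects are i.i.d.

Let $P_a$ be the law of $(X,S(a),D(a),Y(a))$, with expectation $E_a$, and write $P=(P_0,P_1)$. We drop the argument $a$ and put $W=(X,S)$. Both $X$ and $S$ take values in standard Borel spaces. With $\mu_a(X)=E_a(Y\mid X)$ and $\tau(X)=\mu_1(X)-\mu_0(X)$, the target is $\tau=\tau(P)=E\,\tau(X)$.

**Records.** The delay lies in $\{0,\dots,K\}\cup\{\infty\}$, where $K\le T-1$ is known. This $K$ is the $D^*$ of [21]. For $k\ge-1$, the record $O_k$ is $(W,D,Y)$ if $D\le k$, and otherwise is $W$ together with the fact that $D>k$. A subject from stage $t$ has record $O_k$ at the end of stage $t+k$, so the final record is $O_{T-t}$.

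**Designs.** Fix $\delta\in(0,1/2)$. A *design* is a known rule, specified for every $N$. Before subject $i$ arrives, it chooses a function $\hat e_i$ with values in $[\delta,1-\delta]$, using the available data and an independent seed. It then draws $A_i\sim\mathrm{Bernoulli}(\hat e_i(X_i))$.

An *allocation* is a tuple $e=(e_1,\dots,e_T)$ of such functions. We write $e_t(1|x)=e_t(x)$ and $e_t(0|x)=1-e_t(x)$. Let $\mathcal A_b$ and $\mathcal E_b$ be the designs and allocations that use probability $1/2$ in the first $b$ stages. Thus $\mathcal A_0$ contains all designs, while the algorithm of [21] uses $b=K+1$.

**The free model.** $\mathcal M_{\rm free}$ consists of all $P$ with $D\le K$ almost surely and $E_aY^2<\infty$ in both arms. Nothing else is assumed.

**Delays ignorable from lag $j$.** For $0\le j\le K$, put
$$m_a(w)=E_a(Y\mid W=w,D\ge j),\qquad \rho_a(k|w)=P_a(D\le k\mid W=w,D\ge j).$$
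For $\alpha,\beta>0$, the model $\mathcal M_j(\alpha,\beta,L)$ requires the following in each arm.

1. $Y$ and $D$ are independent given $W$ and the event $\{D\ge j\}$.
2. $W$ has a density between $1/L$ and $L$ on $\mathcal Z_a\times[0,1]^d$, where $\mathcal Z_a$ is a fixed finite set and $d\ge0$.
3. $P_a(j\le D\le K\mid W)\ge1/L$ and $E_a(Y^2\mid W)\le L$.
4. $\|m_a\|_{C^\alpha}\le L$, and $\|\rho_a(k|\cdot)\|_{C^\beta}\le L$ for all $k$.

The Hölder norm $\|\cdot\|_{C^\gamma}$ refers to the continuous coordinates. It bounds all derivatives up to order $\lceil\gamma\rceil-1$, and the $(\gamma-\lceil\gamma\rceil+1)$-Hölder constants of the highest ones.

Delays shorter than $j$ may depend on $Y$ arbitrarily, and all delays may depend on $S$. The setting of [21] is contained in the case $j=0$, $d=0$. We index the free model by $j=K+1$. There $\{D\ge j\}$ is null, and all terms supported on it are omitted.

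## 3 Design objective

Let $\kappa=\max(j-1,0)$. Define $M_{a,-1}=\mu_a(X)$ and, for $0\le k\le\kappa$,
$$M_{a,k}=E_a(Y\mid O_{k\wedge(j-1)}),\qquad \Delta_{a,k}=M_{a,k}-M_{a,k-1}.$$
The last term of this martingale and its residual are
$$M_{a,\kappa}=Y1_{\{D<j\}}+m_a(W)1_{\{D\ge j\}},\qquad \varepsilon_a=Y-M_{a,\kappa}.$$
For an allocation $e$, let
$$G_{a,k}(x)=\sum_{t\le T-k}r_te_t(a|x),\qquad \pi_a(w)=\sum_{t=1}^Tr_te_t(a|x)\rho_a(T-t|w).\tag{1}$$
These are at most one, with $G_{a,k}\ge\delta r_1$ for $k\le K$ and $\pi_a\ge\delta r_1/L$. The objective is
$$\mathbb V_j(e)=\operatorname{Var}\tau(X)+\sum_{a}E_a\left[\sum_{k=0}^{\kappa}\frac{\Delta_{a,k}^2}{G_{a,k}(X)}+\frac{\varepsilon_a^2}{\pi_a(W)}\right].\tag{2}$$
Under the assumptions of [21], $\mathbb V_0$ is the bound in their Theorem 3. We write $\mathbb V_{\rm free}=\mathbb V_{K+1}$ and $\mathbb V^*_{j,b}=\min_{e\in\mathcal E_b}\mathbb V_j(e)$.

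The minimization is pointwise in $x$. For a vector $e\in[\delta,1-\delta]^T$, define
$$\Lambda_a(e)=\sum_{k=0}^\kappa\frac{\Delta_{a,k}^2}{G_{a,k}}+\frac{1_{\{j\le D\le K\}}(Y-m_a(W))^2}{\rho_a(K|W)\pi_a(W)},\qquad \mathcal L(x,e)=\sum_aE_a[\Lambda_a(e)\mid X=x].\tag{3}$$
Then $\mathbb V_j(e)=\operatorname{Var}\tau(X)+E\,\mathcal L(X,e(X))$. Since $\mathcal L(x,\cdot)$ is continuous on a compact set, a measurable minimizer exists.

Suppose $P\in\mathcal M_j$ has no permanent missingness. Its increments in the free model are $\Delta_{a,k}+1_{\{D=k\}}\varepsilon_a$, where $\Delta_{a,k}=0$ for $k>\kappa$. Also $\pi_a=E_a(G_{a,D}\mid W,D\ge j)$. Hence
$$\mathbb V_{\rm free}(e)-\mathbb V_j(e)=\sum_aE_a\left[\varepsilon_a^2\left\{E_a\Big(\frac1{G_{a,D}}\,\Big|\,W,D\ge j\Big)-\frac1{E_a(G_{a,D}\mid W,D\ge j)}\right\}\right].\tag{4}$$
By Jensen's inequality, this is positive whenever, with positive probability, both $Y$ and $D$ are nondegenerate given $W$ and $D\ge j$. If $P_a(D=\infty)>0$ for some $a$, we set $\mathbb V^*_{{\rm free},b}=\infty$.

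## 4 Proposed CARA design strategy

All unknown functions are learned from a vanishing fraction of Stage 1, called the pilot. Its records are complete after Stage $K+1$.

> **Algorithm 1** (input: the model index $j$)
>
> 1. **Stages 1 to $K+1$.** Assign treatment with probability $1/2$.
> 2. **After Stage $K+1$.** Estimate $\mathcal L$ from the pilot, and minimize it to obtain $e^\circ\in\mathcal E_{K+1}$.
> 3. **Stages $K+2$ to $T$.** Assign treatment with probability $e^\circ_t(X)$.
> 4. **After Stage $T$.** Report $\hat\tau$ and $\hat{\mathbb V}$ from (7).

**The pilot.** Put $J=\lceil\log^2N\rceil$ and $n'=\lfloor N/\log^3N\rfloor$. The pilot consists of the first $J+5$ folds of $n'$ subjects, which lie in Stage 1 for large $N$. The other $n=N-o(N)$ subjects form the main sample.

Retain pilot subject $i$ with probability $\delta/\hat e_i(A_i|X_i)$. Under any design, each pilot subject is then retained in arm $a$ with probability $\delta$, independently of its potential data and of the past. The retained data from different folds are therefore independent. All fits for arm $a$ use subjects retained in that arm.

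**Two smoothers.** A *histogram* on a variable $U$ averages the response within cells and is zero on empty cells. Its partitions are nested, generate the Borel $\sigma$-field, and have at most $\sqrt{n'}$ cells.

A *local polynomial* on $W$ uses cubes of side $\ell=1/\lceil(N/\log^7N)^{1/d}\rceil$ and volume $v=\ell^d$, separately for each discrete level. In each cell, fit a polynomial of degree $\lfloor d/2\rfloor$ by least squares. Let $\Phi$ be the vector of monomials in coordinates rescaled to the unit cube. Set the fit to zero if the cell's matrix $\Gamma=(n'v)^{-1}\sum\Phi(W_i)\Phi(W_i)^\top$ has an eigenvalue below $1/N$. If $d=0$, the cells are the discrete levels, $v=1$, and powers of $\ell$ are read as zero.

To estimate $m_a$, regress $Y$ on $W$ in this way among subjects with $j\le D\le K$. To estimate $\rho_a(k|\cdot)$, regress $1_{\{D\le k\}}$ among those with $D\ge j$. Neither fit is needed in the free model.

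**Outcome fit from two folds.** On the first fold compute $\hat m_a$, and set $\hat M_{a,\kappa}=Y1_{\{D<j\}}+\hat m_a(W)1_{\{D\ge j\}}$. On the second, take histograms of $\hat M_{a,\kappa}$ on $X$ and on $O_k$ for $0\le k<\kappa$. These give $\hat\mu_a=\hat M_{a,-1}$, the other $\hat M_{a,k}$, and their increments $\hat\Delta_{a,k}$.

**After Stage $K+1$.** Compute the outcome fit from folds 1–2, and $\hat\rho_a$ from fold 1. Insert them into (3), replacing the last denominator by its maximum with $1/\log N$, and call the result $\hat\Lambda_a(e)$. Let $\hat{\mathcal L}(x,e)$ be the sum over $a$ of the fold-3 histograms of $\hat\Lambda_a(e)$ on $X$. Take $e^\circ(x)$ to be any measurable minimizer subject to $e_1=\dots=e_{K+1}=1/2$.

**After Stage $T$.** In this step, (1) is evaluated at $e^\circ$, with $r_t$ replaced by the exact share of stage $t$ in the main sample. Recompute the outcome fit from folds 4–5. Estimate $\rho_a$ separately on each of the remaining $J$ folds, giving $\hat\pi_{a,1},\dots,\hat\pi_{a,J}$ through (1). Estimate $1/\pi_a$ by
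$$\hat\omega_a(w)=\sum_{h=0}^J\prod_{l=1}^h\{1-\hat\pi_{a,l}(w)\}.\tag{5}$$
Because the factors are independent, their sampling noise creates no bias. For a main-sample subject from stage $t$ with $A_i=a$, set
$$\hat\varphi_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)+(2a-1)\frac{e_t^\circ(a|X_i)}{\hat e_i(a|X_i)}\left\{\sum_{k=0}^{\kappa\wedge(T-t)}\frac{\hat\Delta_{a,k}}{G_{a,k}}+1_{\{j\le D\le T-t\}}\,\hat\omega_a\,(Y-\hat m_a)\right\},\tag{6}$$
where the braces are evaluated at the subject's final record. Summing over the main sample, report
$$\hat\tau=\frac1n\sum_i\hat\varphi_i,\qquad\hat{\mathbb V}=\frac1n\sum_i(\hat\varphi_i-\hat\tau)^2.\tag{7}$$

**Analysis after another design.** If a different design was run, obtain $e^\circ$ at the end of the trial by *replay*. Start that design's rule for total size $\lfloor\delta n'/2\rfloor$ with a fresh seed. For each subject of fold 1 in turn, draw an arm from the rule. Enrol the subject in the simulated trial if it was retained in that arm, and otherwise skip it.

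Let $e^\circ_t$ be the average of the allocation functions used in simulated stage $t$. If the fold runs out, take $e^\circ=1/2$. Then use (5)–(7) unchanged.

## 5 Theoretical investigation

The upper bounds hold under the following assumption.

**Assumption A.** $P\in\mathcal M$, where either $\mathcal M=\mathcal M_{\rm free}$ and $j=K+1$, or $\mathcal M=\mathcal M_j(\alpha,\beta,L)$ and $\alpha+\beta>d/2$.

**Theorem 1 (Asymptotic normality).** *Let Assumption A hold. Consider any design such that, for some allocation $e$,*
$$\frac1N\sum_{i=1}^NE\,|\hat e_i(X_i)-e_{t(i)}(X_i)|\to0.\tag{8}$$
*With $e^\circ$ obtained by replay,*
$$\sqrt N(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,\mathbb V_j(e)),\qquad NE(\hat\tau-\tau)^2\to\mathbb V_j(e),\qquad\hat{\mathbb V}\to_p\mathbb V_j(e).$$
*In the free model, $\hat\tau$ is exactly unbiased.*

To state optimality, let $\mathcal U_N(P)$ be the set of $Q$ with $|dQ_a/dP_a-1|\le1/\log N$ in both arms. Variance bounds are always evaluated at $P$.

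**Theorem 2 (Efficiency of the proposed design).** *Let Assumption A hold and run Algorithm 1. Under every sequence $Q_N\in\mathcal M\cap\mathcal U_N(P)$,*
$$\sqrt N\{\hat\tau-\tau(Q_N)\}\rightsquigarrow\mathcal N(0,\mathbb V^*_{j,K+1}),\qquad NE\{\hat\tau-\tau(Q_N)\}^2\to\mathbb V^*_{j,K+1},\qquad\hat{\mathbb V}\to_p\mathbb V^*_{j,K+1}.$$

The local minimax variance over designs in $\mathcal A_b$ and arbitrary estimators $\tilde\tau$ is
$$\mathcal R_b(P,\mathcal M)=\liminf_{N\to\infty}\ \inf_{\mathcal A_b,\ \tilde\tau}\ \sup_{Q\in\mathcal M\cap\mathcal U_N(P)}NE_Q\{\tilde\tau-\tau(Q)\}^2.$$

**Theorem 3 (Lower bounds).** *Let $0\le b\le T$.*

*(a) If $P\in\mathcal M_{\rm free}$, then $\mathcal R_b(P,\mathcal M_{\rm free})\ge\mathbb V^*_{{\rm free},b}$.*

*In the remaining parts, let $P\in\mathcal M_j(\alpha,\beta,L_0)$. Assume that, given $W$ and $D\ge j$, the variance $\sigma_a^2(W)$ of $Y$ is bounded away from zero and its fourth moment is bounded.*

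*(b) For every $L>L_0$, $\mathcal R_b(P,\mathcal M_j(\alpha,\beta,L))\ge\mathbb V^*_{j,b}$.*

*(c) If $\alpha+\beta<d/2$, then $\mathcal R_b(P,\mathcal M_j(\alpha,\beta,L))\ge\mathbb V^*_{{\rm free},b}$ for every $L>L_0$. If $\alpha+\beta=d/2$, this holds in the limit $L\to\infty$.*

**Corollary 1 (Exact minimax variance).** *In the free model, $\mathcal R_{K+1}(P,\mathcal M_{\rm free})=\mathbb V^*_{{\rm free},K+1}$. For $P$ as in Theorem 3(b),*
$$\lim_{L\to\infty}\mathcal R_{K+1}(P,\mathcal M_j(\alpha,\beta,L))=\begin{cases}\mathbb V^*_{j,K+1},&\alpha+\beta>d/2,\\ \mathbb V^*_{{\rm free},K+1},&\alpha+\beta\le d/2.\end{cases}$$

The corollary follows from Theorems 2 and 3. For its last case, note that if $P$ has no permanent missingness, then $\mathcal U_N(P)\subset\mathcal M_{\rm free}$, so Algorithm 1 can be run with index $K+1$. If $P$ has permanent missingness, both sides are infinite.

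The jump occurs because rough functions of $W$ can act as a hidden common cause of $D$ and $Y$. When subjects rarely have close neighbours, the data cannot distinguish this from direct dependence.

The next result says when the initial $K+1$ stages cost nothing. In that case Algorithm 1 is optimal among all designs.

**Proposition 1.** *Let $T\ge2K+2$. Then $\mathbb V^*_{j,K+1}=\mathbb V^*_{j,0}$ if and only if some minimizer $e^*$ over $\mathcal E_0$ satisfies, almost surely,*
$$\frac{\sum_{t\le T-K}r_te_t^*(X)-\frac12\sum_{t\le K+1}r_t}{\sum_{t=K+2}^{T-K}r_t}\in[\delta,1-\delta].\tag{9}$$

The ratio in (9) is the calibrated probability in Theorem 2(b) of [21]. Whenever that probability is admissible, our case $j=0$, $d=0$ therefore gives their optimal variance.

Admissibility does not follow from their enrolment condition (3). Take two equal stages, no delay, constant $W$, $\delta=0.1$ and $\sigma_1=4\sigma_0$. Their condition holds, but the calibrated probability is $1.1$. Theorem 2 above needs neither condition.

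## 6 Case study: HIV trial

Formula (4) gives the price of dropping ignorability without any simulation. The HIV example of [21] has $T=8$ equal stages and $K=3$. Under balanced allocation, $G_{a,k}=(8-k)/16$. Passing from $\mathbb V_0$ to $\mathbb V_{\rm free}$ multiplies each residual term of (2) by $E(1/G_{a,D})\,E(G_{a,D})$. The delay laws in their Table 1 give the following values.

| Arm | $X$ | $P(D=0),\dots,P(D=3)$ | Factor |
|---|---|---|---|
| 1 | 1 | .69, .20, .09, .02 | 1.012 |
| 0 | 1 | .60, .26, .11, .03 | 1.014 |
| 1 | 0 | .68, .24, .06, .02 | 1.010 |
| 0 | 0 | .67, .26, .07, 0 | 1.007 |

At this allocation, protection against arbitrary outcome dependence costs less than 1.5% in asymptotic variance. Wrongly assuming ignorability can cost consistency. If $W$ is constant, $Y\sim\mathrm{Bernoulli}(1/2)$ and $D=3Y$, the estimator of [21] for that arm's mean tends to $5/13$.

The gap (4) can also be large. Take $T\ge2$ equal stages and $D$ uniform on $\{0,T-1\}$. Let $W$, $D$ and $Y$ be independent, with equal outcome variances in the two arms. By symmetry and convexity, balanced allocation is optimal for both objectives, and $\mathbb V^*_{{\rm free},b}/\mathbb V^*_{0,b}=(T+1)^2/(4T)$.

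## 7 Discussion

Efficient adaptive allocation does not require ignorable delays. With continuous variables, assuming ignorability lowers the minimax variance over large Hölder balls only when $\alpha+\beta>d/2$.

The results are first-order. The fold sizes were chosen for the proofs, and small trials would need a more economical implementation. We claim no convergence rate for $\hat{\mathbb V}$. The exact constant at $\alpha+\beta=d/2$ for a fixed radius $L$ remains open, as does the best use of the first $K+1$ stages when (9) fails.

## References

[1] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.

[2] T. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

[3] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

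[4] J. Hahn, K. Hirano, D. Karlan. Adaptive experimental design using the propensity score. *J. Bus. Econ. Statist.*, 2011.

[5] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[6] N. Kallus, X. Mao. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.

[7] K. Kawato. Adaptive experiments with observational data: efficient experimental design and asymptotic time-uniform inference for long-term treatment effects. arXiv:2611.30595.

[8] H. Li, A. Owen. Double machine learning and design in batch adaptive experiments. arXiv:2309.15297.

[9] J. Li, D. Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

[10] L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.

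[11] M. Lindon, N. Kallus. Design-based anytime-valid inference for randomized experiments with delayed outcomes and staggered entry. arXiv:2603.25971.

[12] L. Liu, R. Mukherjee, W. Newey, J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[13] X. Ma, J. Wang, W. Wei. Covariate-adjusted response-adaptive design with delayed outcomes. arXiv:2502.01062.

[14] A. McClean, S. Balakrishnan, E. Kennedy, L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

[15] W. Newey, J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[16] A. Rafi. Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

[17] Y. Ritov, P. Bickel. Achieving information bounds in non and semiparametric models. *Ann. Statist.*, 1990.

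[18] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, 1997.

[19] J. Robins, A. Rotnitzky, L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

[20] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.*, 2009.

[21] L. Shi, W. Wei, J. Wang. Using surrogates in covariate-adjusted response-adaptive randomized experiments with delayed outcomes. *NeurIPS*, 2024.

[22] A. Tsiatis, M. Davidian. Group sequential methods for interim monitoring of randomized clinical trials with time-lagged outcome. arXiv:2204.10739.

[23] Y. Wang, D. Frauen, J. Schweisthal, M. Schröder, E. Javurek, S. Feuerriegel. Adaptive experimentation for censored survival outcomes. arXiv:2605.18459.

[24] W. Zhang, M. van der Laan. Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421.

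# Technical Appendix

## A Additional results and theoretical proofs

Throughout, $c_0$ and $C$ denote positive constants that do not depend on $N$. For an allocation $e$, define
$$H_{a,t}=\sum_{k=0}^{\kappa\wedge(T-t)}\frac{\Delta_{a,k}}{G_{a,k}}+1_{\{D\le T-t\}}\frac{\varepsilon_a}{\pi_a}.$$
The $\Delta_{a,k}$ are martingale increments, and $E_a(\varepsilon_a\mid O_{j-1},D)=0$. Given $X$, the terms of $H_{a,t}$ are therefore centered and orthogonal. If primes denote (1) at a second allocation $e'$, it follows that
$$\sum_tr_tE_a[e'_t(a|X)H_{a,t}^2]=E_a\left[\sum_{k=0}^\kappa\frac{G'_{a,k}\Delta_{a,k}^2}{G_{a,k}^2}+\frac{\pi_a'\varepsilon_a^2}{\pi_a^2}\right].\tag{10}$$

### A.1 Derivation of the efficiency bounds: proof of Theorem 3

**Step 1. A direction that is least favourable for every allocation.** A *direction* is a triple $s=(s_X,s_0,s_1)$. Here $s_X$ is a centered square-integrable function of $X$, and $s_a\in L^2(P_a)$ satisfies $E_a(s_a\mid X)=0$. Put
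$$\dot\tau(s)=E[s_X\tau(X)]+\sum_a(2a-1)E_a(Ys_a),$$
$$\mathcal I(s,e)=Es_X^2+\sum_{a,t}r_tE_a\big[e_t(a|X)\,\{E_a(s_a\mid O_{T-t})\}^2\big],\qquad\mathcal I_b(s)=\sup_{e\in\mathcal E_b}\mathcal I(s,e).$$
Both $\dot\tau$ and $\mathcal I_b$ are continuous in $L^2$.

Let $e^*$ minimize $\mathbb V_j$ over $\mathcal E_b$, with corresponding $G^*$ and $\pi^*$. Define
$$s_X^*=\tau(X)-\tau,\qquad s_a^*=(2a-1)\Big\{\sum_{k=0}^\kappa\frac{\Delta_{a,k}}{G^*_{a,k}}+\frac{\varepsilon_a}{\pi_a^*}\Big\}.$$
Orthogonality gives $\dot\tau(s^*)=\mathbb V^*_{j,b}$. Also $E_a(s_a^*\mid O_{T-t})=(2a-1)H_{a,t}$, evaluated at $e^*$. By (10), the derivative of $\mathbb V_j$ at $e^*$ towards $e\in\mathcal E_b$ equals $\mathbb V^*_{j,b}-\mathcal I(s^*,e)$. This derivative is nonnegative, and it vanishes at $e=e^*$. Hence
$$\dot\tau(s^*)=\mathcal I_b(s^*)=\mathbb V^*_{j,b}.\tag{11}$$

**Step 2. Approximation by bounded directions.** Call $s$ *admissible* if $s_X$ is bounded and $s_a=u_a+g_a(c_a+h_a)$, with the following components. "Smooth" means $C^\infty$ in the continuous coordinates.

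- $u_a$ is a bounded function of $O_{j-1}$, centered given $X$.
- $g_a$ vanishes on $\{D<j\}$. On $\{D\ge j\}$ it is a bounded function of $(W,Y)$ such that $E_a(g_a\mid W,D\ge j)=0$ and $\gamma_a(W):=E_a(Yg_a\mid W,D\ge j)$ is smooth.
- $c_a$ is a smooth function of $W$.
- $h_a=1_{\{D\ge j\}}\{\bar h_a(W,D)-E_a(\bar h_a\mid W,D\ge j)\}$, with each $\bar h_a(\cdot,k)$ smooth.

Call $s$ *plain* if in addition $h_0=h_1=0$. In the free model only $u_a$ is present, and plain directions are dense by truncation.

In the other models, we claim that $u+\varepsilon_af(W,D)$ is an $L^2$ limit of admissible $s_a$, and of plain ones if $f$ depends only on $W$. Here $f$ is any bounded function, and $u$ is any square-integrable function of $O_{j-1}$ centered given $X$.

To see this, truncate and recenter $u$. Choose $\bar h_a$ and $c_a$ close in $L^2$ to $f$ and $E_a(f\mid W,D\ge j)$. Since $\sigma_a^2$ is bounded, $\varepsilon_a(c_a+h_a)$ is then close to $\varepsilon_af$. It remains to approximate $\varepsilon_a$ by some $g_a$. Let $\varepsilon^{(y)}$ be $\varepsilon_a$ clipped to $[-y,y]$, and on $\{D\ge j\}$ take
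$$g_a=\gamma_a(W)\,\frac{\varepsilon^{(y)}-E_a(\varepsilon^{(y)}\mid W,D\ge j)}{E_a(\varepsilon_a\varepsilon^{(y)}\mid W,D\ge j)}.$$
By the fourth-moment bound, the denominator tends uniformly to $\sigma_a^2\ge c_0$ as $y\to\infty$. Thus $g_a\to\gamma_a\varepsilon_a/\sigma_a^2$ in $L^2$. Choosing a smooth $\gamma_a$ close to $\sigma_a^2$ in $L^2$ proves the claim.

**Step 3. Perturbed laws.** Fix an admissible $s$ and $R\ge1$, and let $|\theta|\le R/\sqrt N$. Define
$$\frac{dQ_a}{dP_a}=(1+\theta s_X)(1+\theta u_a)\big\{1+(\theta c_a+\lambda_1\xi(W))g_a\big\}\big\{1+\lambda_2\xi(W)h_a\big\}.\tag{12}$$
For plain $s$ take $\xi=0$. Other directions are used only when $\alpha+\beta\le d/2$, with the following choices.

Fix $\eta\in(0,1)$. In this subsection, divide $[0,1]^d$ into cubes $I$ of side $\ell=1/\lceil(N/\eta)^{1/d}\rceil$. Take a smooth function with values in $[0,1]$, compactly supported in the open unit cube and equal to one outside a set of volume at most $\eta$. Let $\psi$ be the sum of its rescaled copies on the cubes. On $I$, set $\xi=\xi_I\psi$, where the $\xi_I$ are independent fair signs shared by both arms and all discrete levels.

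Put $\lambda=N^{-(\alpha\wedge\beta)/(2\alpha+2\beta)}$. Take $(\lambda_1,\lambda_2)=(\lambda,\theta/\lambda)$ if $\alpha\le\beta$, and $(\theta/\lambda,\lambda)$ otherwise. Then
$$\lambda_1\lambda_2=\theta,\qquad|\lambda_1|\le RN^{-\alpha/(2\alpha+2\beta)},\qquad|\lambda_2|\le RN^{-\beta/(2\alpha+2\beta)}.\tag{13}$$

The last two factors of (12) equal one on $\{D<j\}$. Given $W$ and $D\ge j$, they are independent and have mean one. So for large $N$, (12) defines probability laws with a common $X$-marginal that preserve the conditional independence. These laws lie in $\mathcal U_N(P)$, and in the free model nothing more is needed. In the other models,
$$m_a^Q=m_a+(\theta c_a+\lambda_1\xi)\gamma_a,$$
$$Q_a(D=k\mid W,D\ge j)=P_a(D=k\mid W,D\ge j)\{1+\lambda_2\xi h_a(W,k)\}.$$
We have $\|\xi\|_{C^\gamma}\le C\ell^{-\gamma}$, with $C$ depending on $\eta$, and $h_a(\cdot,k)\in C^\beta$. The Hölder norms therefore increase by at most $o(1)+C|\lambda_1|\ell^{-\alpha}$ and $C|\lambda_2|\ell^{-\beta}$. By (13), these increases tend to zero if $\alpha+\beta<d/2$, and they are bounded if $\alpha+\beta=d/2$.

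Thus for large $N$ all these laws lie in $\mathcal M_j(\alpha,\beta,L)$. For plain $s$, or if $\alpha+\beta<d/2$, any $L>L_0$ works. At the boundary, some $L=L(s,R,\eta)$ works.

The target is
$$\tau(Q)=\sum_a(2a-1)E_a\Big[(1+\theta s_X)(1+\theta u_a)\big\{M_{a,\kappa}+1_{\{D\ge j\}}(\theta c_a+\lambda_1\xi)\gamma_a\big\}\Big].$$
Its average over the signs is a fixed polynomial $\chi(\theta)$. Since $E_a(Yg_ah_a)=0$, we have $\chi'(0)=\dot\tau(s)$. Each sign enters linearly with coefficient $O(\lambda\ell^d)$, so uniformly in $\theta$,
$$E_\xi\{\tau(Q)-\chi(\theta)\}^2=O(\lambda^2\ell^d)=o(1/N).\tag{14}$$

**Step 4. Information under an arbitrary design.** Constants in this step may depend on $s$ and $R$, but not on $\eta$ or the design. Include all random seeds in the data. Each $\hat e_i$ is a function of the seed and of the arms and final records of earlier subjects. The assignment probabilities therefore cancel from the likelihood ratio with respect to $P$.

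Let $I(i)$ be the cube of subject $i$. Given the signs, the likelihood ratio is
$$\prod_i\{1+\theta s_X(X_i)\}(p_i+\xi_{I(i)}q_i),$$
where, for a subject with arm $a$ and final record $O$,
$$p_i=E_a\big[(1+\theta u_a)\{1+\theta g_a(c_a+\psi^2h_a)\}\mid O\big],$$
$$q_i=\psi\,E_a\big[(1+\theta u_a)\{\lambda_1g_a+\lambda_2h_a(1+\theta c_ag_a)\}\mid O\big].$$
With dots denoting derivatives in $\theta$, (13) gives
$$p_i=1+O(|\theta|),\quad\dot p_i=E_a[u_a+g_a(c_a+\psi^2h_a)\mid O]+O(|\theta|),\quad|q_i|\le C\lambda,\quad|\dot q_i|\le C/\lambda.$$

Averaging the likelihood over the signs replaces each $\xi_{I(i)}$ by its posterior mean given the earlier subjects,
$$z_i=\tanh\Big(\sum_{i'<i:\ I(i')=I(i)}\operatorname{artanh}(q_{i'}/p_{i'})\Big).$$
Let $\nu_i$ be the number of terms in this sum. Then $|z_i|\le\min(1,C\nu_i\lambda)$ and $|\dot z_i|\le C\nu_i/\lambda$. Hence $z_iq_i=O(\lambda)$, and its derivative is $O(\nu_i)$. The score of the $i$th factor of the mixture is therefore
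$$s_X(X_i)+E_a[u_a+g_a(c_a+\psi^2h_a)\mid O]+o(1)+O(\nu_i),\tag{15}$$
uniformly in $i$ and $\theta$. Each factor is a conditional density that is smooth in $\theta$ and bounded above and below. These scores are thus martingale differences under the mixture, and the Fisher information is the sum of their second moments.

Given the past, a subject falls in any specified cube with probability at most $C\ell^d\le C\eta/N$. Hence $E\nu_i\le C\eta$ and $E\nu_i(\nu_i-1)\le C\eta^2$. Also $\psi(W_i)\ne1$ with probability at most $C\eta$. Finally, given the past, the law of the next subject's data is within a factor $1+o(1)$ of its law under $P$ with allocation $\hat e_i$.

Square (15) and sum over $i$. Let $\bar e_t$ be the average of the functions $E\hat e_i$ over stage $t$, so that $\bar e\in\mathcal E_b$. The Fisher information is at most
$$N\{\mathcal I(s,\bar e)+C\eta+o(1)\}\le N\{\mathcal I_b(s)+C\eta+o(1)\},\tag{16}$$
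uniformly in $\theta$ and the design. For plain $s$ we have $q_i=0$, and (16) holds without the term $C\eta$.

**Step 5. Conclusion.** We use the van Trees inequality [3]. For a smooth one-parameter family and an absolutely continuous prior vanishing at the ends of its interval, it states
$$E\{\tilde\tau-\chi(\theta)\}^2\ge\frac{\{E\chi'(\theta)\}^2}{E(\text{Fisher information})+\text{prior information}}.$$
The squared-cosine prior on $[-R/\sqrt N,R/\sqrt N]$ has information below $10N/R^2$. The maximum risk is at least the Bayes risk, so (14) and (16) give
$$\mathcal R_b\ge\frac{\dot\tau(s)^2}{\mathcal I_b(s)+C\eta+10/R^2}.$$
Let $\eta\to0$ and then $R\to\infty$. At the boundary $\alpha+\beta=d/2$, first let $L\to\infty$. By continuity, the lower bound $\dot\tau(s)^2/\mathcal I_b(s)$ extends to $L^2$ limits of the directions used, whenever $\dot\tau(s)\ne0$.

For (a) and (b), Step 2 shows that $s^*$ is a limit of plain directions, and (11) gives the result.

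For (c) without permanent missingness, apply Step 1 in the free model. By the description of its increments before (4), its least favourable direction is
$$s_a^*=(2a-1)\Big\{\sum_{k=0}^\kappa\frac{\Delta_{a,k}}{G^*_{a,k}}+\frac{\varepsilon_a}{G^*_{a,D}}\Big\},$$
where $G^*$ now comes from the minimizer of $\mathbb V_{\rm free}$. By Step 2 this is a limit of admissible directions, and (11) gives $\mathbb V^*_{{\rm free},b}$.

If instead $P_a(D=\infty)>0$, take $s_a=\varepsilon_a1_{\{D=\infty\}}$ and set the other components to zero. Then $\mathcal I_b(s)=0$, while $|\dot\tau(s)|=E_a[\sigma_a^2(W)1_{\{D=\infty\}}]>0$. The bound is infinite. ∎

**Remark.** Suppose $j=0$, $S$ is discrete, and $D\perp(S,Y)\mid X$ under each $P_a$. Then $\bar h_a$ can be chosen free of $S$, and (12) preserves this stronger independence. Theorem 3 therefore also holds within the exact delay assumption of [21].

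### A.2 Proof of Theorem 1

We prove a statement that also serves for Theorem 2. Throughout, the data come from $Q=Q_N\in\mathcal M\cap\mathcal U_N(P)$. The $L^p$ norms under $Q_a$ and $P_a$ are uniformly equivalent. Conditional density ratios also tend uniformly to one, so
$$\|m_a^Q-m_a\|_\infty+\max_k\|\rho_a^Q(k|\cdot)-\rho_a(k|\cdot)\|_\infty\to0.\tag{17}$$

**Lemma 1 (Histograms).** *Let $p\in\{1,2\}$ and $Z\in L^p(P_a)$, and let $\mathsf HZ$ be the histogram of $Z$ on $U$ from one fold. Then:*

*(i) $E\|\mathsf HZ\|^p_{L^p(Q_a)}\le\|Z\|^p_{L^p(Q_a)}$;*

*(ii) for fixed $Z$, $E\|\mathsf HZ-E_a(Z\mid U)\|^p_{L^p(P_a)}\to0$.*

*Proof.* Part (i) is Jensen's inequality within each cell. By (i), it suffices to prove (ii) for bounded $Z$.

A cell of probability $q$ has a $\mathrm{Binomial}(n',\delta q)$ count. The mean squared error of its average is at most $C\,E(1+\text{count})^{-1}\le C/(n'q)$. The total sampling error is therefore at most $C/\sqrt{n'}$. Cell means under $Q_a$ and $P_a$ differ by $o(1)$ uniformly, and those under $P_a$ converge to $E_a(Z\mid U)$ by martingale convergence. ∎

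Write $\gamma'=\min(\gamma,\lfloor d/2\rfloor+1)$. If $\alpha+\beta>d/2$, then also $\alpha'+\beta'>d/2$. Below, $\|\cdot\|_2$ is the $L^2$ norm over the pilot.

**Lemma 2 (Local polynomials).** *Let $f$ be $m_a^Q$ or $\rho_a^Q(k|\cdot)$, with smoothness $\gamma=\alpha$ or $\beta$ respectively. Let $\mathcal D$ record which subjects enter its fit and their values of $W$. Uniformly in $w$,*
$$\|E(\hat f(w)\mid\mathcal D)-f(w)\|_2\le C(\ell^{\gamma'}+N^{-1}),$$
$$\|\hat f(w)-f(w)\|_2\le C\{\ell^{\gamma'}+(n'v)^{-1/2}\}=O(\log^{-2}N).$$

*Proof.* Among subjects entering the fit, $W$ has sub-density between $\delta/L^2$ and $L$. Hence $E\Gamma\succeq c_0\mathrm{Id}$. Apply Bernstein's inequality to each entry of $\Gamma$. Outside an event of probability at most $C\exp(-c_0n'v)$, we have $\Gamma\succeq(c_0/2)\mathrm{Id}$, and the cell holds at most $Cn'v$ subjects.

On this good event, the least-squares weights $\Phi(w)^\top\Gamma^{-1}\Phi(W_i)/(n'v)$ are $O(1/(n'v))$ and reproduce polynomials. By Taylor's theorem, the conditional bias is at most $C\ell^{\gamma'}$. The conditional variance is at most $C/(n'v)$.

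Off the event, the eigenvalue cutoff bounds the conditional second moment by $CN^4$. Since $n'v\ge c_0\log^4N$, this contributes $O(N^{-2})$ to each squared norm. ∎

**Lemma 3 (Reciprocals).** *Let $\pi\in[c_0,1]$. Let $Z_1,\dots,Z_J$ be independent, with $\|Z_l-\pi\|_2\le\zeta\le c_0/2$. Then*
$$\Big\|\sum_{h=0}^J\prod_{l\le h}(1-Z_l)-\frac1\pi\Big\|_2\le\frac{4\zeta}{c_0^2}+\frac{(1-c_0)^{J+1}}{c_0}.$$

*Proof.* Replace the factors by $1-\pi$ one at a time. Independence gives
$$\Big\|\prod_{l\le h}(1-Z_l)-(1-\pi)^h\Big\|_2\le h\zeta(1-c_0/2)^{h-1}.$$
Sum over $h$ and add the tail of the geometric series. ∎

**Proposition 2.** *Let Assumption A hold. Let $e^\circ$ be an allocation computed from the retained data of folds 1–3 and independent randomness. Suppose $\mathbb V_j(e^\circ)\to_pV_\infty$, a constant, and that over the main sample*
$$\frac1n\sum_iE|\hat e_i(X_i)-e^\circ_{t(i)}(X_i)|\to0.\tag{18}$$
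*Then $\sqrt N\{\hat\tau-\tau(Q)\}\rightsquigarrow\mathcal N(0,V_\infty)$, its second moment tends to $V_\infty$, and $\hat{\mathbb V}\to_pV_\infty$.*

*Proof.* Using exact stage shares changes (2) by a factor $1+o(1)$, uniformly in $e$. Let $\mathcal G_{i-1}$ be generated by the seeds, the entire pilot with its auxiliary randomness, and the potential data and arms of subjects before $i$. Then $\hat e_i$, $e^\circ$ and all fitted functions are $\mathcal G_{i-1}$-measurable.

**Step 1. An exact decomposition.** In $E(\hat\varphi_i\mid\mathcal G_{i-1})$, the ratio in (6) replaces the actual assignment probability by $e_t^\circ$. After averaging over stages, the coefficient of $\hat\Delta_{a,k}$ is
$$\sum_{t\le T-k}r_te_t^\circ(a|X)/G_{a,k}(X)=1.$$
The increments therefore telescope. By conditional independence, arm $a$ contributes
$$E_{Q_a}\big[\hat M_{a,\kappa}+1_{\{D\ge j\}}\pi_a^Q\hat\omega_a(m_a^Q-\hat m_a)\big]=E_{Q_a}Y+B_a,$$
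where
$$B_a=E_{Q_a}\big[1_{\{D\ge j\}}(\pi_a^Q\hat\omega_a-1)(m_a^Q-\hat m_a)\big].$$
Fitted functions are held fixed in these expectations. Thus
$$\hat\tau-\tau(Q)=\frac1n\sum_i\{\hat\varphi_i-E(\hat\varphi_i\mid\mathcal G_{i-1})\}+B_1-B_0.\tag{19}$$
In the free model $B_a=0$, which proves unbiasedness.

**Step 2. The bias is negligible.** Condition on $e^\circ$; all bounds below are uniform in it. Let $\mathcal D$ collect the conditioning variables of Lemma 2 for $\hat m_a$ and the $J$ delay fits. These fits use independent folds. So $E(\hat\omega_a\mid\mathcal D)$ is given by (5) with $E(\hat\pi_{a,l}\mid\mathcal D)$ in place of $\hat\pi_{a,l}$.

Apply Lemma 3 once to these conditional means and once to the $\hat\pi_{a,l}$ themselves. Since $(1-c_0)^J\le1/N$ eventually, Lemma 2 gives, uniformly in $w$,
$$\|E(\hat\omega_a\mid\mathcal D)-1/\pi_a^Q\|_2\le C(\ell^{\beta'}+N^{-1}),\qquad\|\hat\omega_a-1/\pi_a^Q\|_2\le C\{\ell^{\beta'}+(n'v)^{-1/2}\}.\tag{20}$$
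By independence of the folds and Minkowski's inequality,
$$\|E(B_a\mid\mathcal D)\|_2\le C(\ell^{\alpha'}+N^{-1})(\ell^{\beta'}+N^{-1})=o(N^{-1/2}).$$
The last equality uses $\alpha'+\beta'>d/2$.

Next split $B_a$ into integrals over the $O(1/v)$ cells, each of mass $O(v)$. Given $\mathcal D$, these integrals depend on the responses of disjoint sets of subjects, so they are independent. Hence
$$E\operatorname{Var}(B_a\mid\mathcal D)\le Cv\Big(\ell^{2\alpha'}+\frac1{n'v}\Big)\Big(\ell^{2\beta'}+\frac1{n'v}\Big)\le C\Big\{\ell^{2\alpha'+2\beta'}+\frac{\ell^{2\alpha'}+\ell^{2\beta'}}{n'}+\frac1{n'^2v}\Big\}.$$
Each term is $o(1/N)$. In particular, the last is $O(1/(N\log N))$. Thus $NEB_a^2\to0$.

**Step 3. Removing the fitted functions.** Define
$$\varphi_i=\tau(X_i)+(2A_i-1)\frac{e^\circ_{t(i)}(A_i|X_i)}{\hat e_i(A_i|X_i)}H_{A_i,t(i)},$$
where $H$ is computed from $P$ and $e^\circ$.

Lemma 2 and (17) show that $\hat M_{a,\kappa}\to M_{a,\kappa}$ in mean square. Lemma 1(i), applied to their difference, and Lemma 1(ii), applied to $M_{a,\kappa}$, give the same for every $\hat M_{a,k}$. On $\{D\ge j\}$,
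$$\hat\omega_a(Y-\hat m_a)-\varepsilon_a/\pi_a=(\hat\omega_a-1/\pi_a)\varepsilon_a+\hat\omega_a(m_a-\hat m_a).$$
This tends to zero in mean square by (17), (20), Lemma 2, the bounded conditional variance, and the independence of $\hat\omega_a$ and $\hat m_a$.

All remaining weights are bounded, so $\max_iE(\hat\varphi_i-\varphi_i)^2\to0$. Martingale differences are orthogonal. Replacing $\hat\varphi_i$ by $\varphi_i$ therefore changes the average in (19) by $o(N^{-1/2})$ in $L^2$.

**Step 4. The main term.** We have $|\varphi_i-\tau|\le F_{A_i}$ for fixed functions $F_a\in L^2(P_a)$. Hence the variables $(\varphi_i-\tau)^2$ are uniformly integrable, and Lindeberg's condition holds. Since $dQ_a/dP_a\to1$ uniformly,
$$E(\varphi_i\mid\mathcal G_{i-1})=\tau+o(1),$$
$$\operatorname{Var}(\varphi_i\mid\mathcal G_{i-1})=\operatorname{Var}\tau(X)+\sum_aE_a\Big[\frac{e^\circ_{t(i)}(a|X)^2}{\hat e_i(a|X)}H_{a,t(i)}^2\Big]+o(1),$$
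with uniform errors.

Replacing $\hat e_i$ by $e^\circ_{t(i)}$ changes the last display by at most $C\sum_aE_a[|\hat e_i-e^\circ_{t(i)}|F_a^2]$. By (18) and truncation of $F_a^2$, the average of these errors tends to zero in $L^1$. By (10) with $e=e'=e^\circ$, the average conditional variance is therefore $\mathbb V_j(e^\circ)+o_{L^1}(1)$. It converges to $V_\infty$ in $L^1$, because $\mathbb V_j$ is bounded on $\mathcal E_0$.

This proves convergence of the second moment. A martingale difference array that satisfies Lindeberg's condition, and whose conditional variances sum to a constant limit in probability, has an asymptotically normal sum with that variance [5, Chapter 3]. This proves normality.

Finally, Step 3 and the consistency of $\hat\tau$ give $\hat{\mathbb V}=n^{-1}\sum_i(\varphi_i-\tau)^2+o_p(1)$. By uniform integrability and truncation, this average differs from the average of its conditional expectations by $o_p(1)$. Hence $\hat{\mathbb V}\to_pV_\infty$. ∎

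**Proof of Theorem 1.** Take $Q=P$. In the replay, each subject is enrolled with probability $\delta$, independently of the past, its potential data and the arm drawn. With an unlimited fold, the simulated trial would therefore have exactly the law of a trial of size $\lfloor\delta n'/2\rfloor$. By Chebyshev's inequality, the actual fold runs out with probability tending to zero.

Apply (8) at this smaller size. Since $X_i$ is independent of $\hat e_i$, the triangle inequality gives $E\|e_t^\circ-e_t\|_{L^1(P_X)}\to0$ for each $t$. Together with (8) at size $N$, this proves (18).

The function $\mathcal L(x,\cdot)$ is Lipschitz with an integrable constant, and allocations are bounded. Truncating that constant shows $\mathbb V_j(e^\circ)\to_p\mathbb V_j(e)$. Proposition 2 completes the proof. ∎

### A.3 Proof of Theorem 2

Algorithm 1 has $\hat e_i=e^\circ_{t(i)}$, so (18) holds exactly. By Proposition 2, it suffices to show that $\mathbb V_j(e^\circ)\to_p\mathbb V^*_{j,K+1}$. Suprema below are over $e\in[\delta,1-\delta]^T$.

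**Step 1. Convergence of the integrand.** We show that
$$E\,\big\|\sup_e|\hat\Lambda_a(e)-\Lambda_a(e)|\big\|_{L^1(P_a)}\to0.\tag{21}$$
For the increment terms in (3), this follows from the mean-square convergence of $\hat M_{a,k}$, proved as in Step 3 above, and from $G_{a,k}\ge\delta r_1$.

For the last term, first compare with its value under $Q$. By Lemma 2 and Cauchy–Schwarz, the numerator and the untruncated denominator each have mean absolute error $O(\log^{-2}N)$, uniformly in $w$. The bound for the denominator holds with the supremum over $e$ inside the expectation, because
$$|\hat\pi_a-\pi_a^Q|\le\max_k|\hat\rho_a(k|\cdot)-\rho_a^Q(k|\cdot)|.$$
The true denominator is bounded below, and the truncated one is at least $1/\log N$. The ratio therefore has mean error $O(1/\log N)$. Passing from $Q$ to $P$ by (17) proves (21).

**Step 2. Convergence of the objective.** The histogram is a positive linear operator. By Lemma 1(i) and (21), replacing $\hat\Lambda_a$ by $\Lambda_a$ changes $\hat{\mathcal L}$ by $o(1)$ in $L^1$, with the supremum over $e$ inside the norm.

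Moreover, $|\Lambda_a(e)-\Lambda_a(e')|\le F\|e-e'\|$ for a fixed integrable $F$. Apply Lemma 1(ii) at the points of a finite net, apply Lemma 1(i) to $F$, and let the mesh tend to zero. This gives
$$E\int\sup_e|\hat{\mathcal L}(x,e)-\mathcal L(x,e)|\,dP_X(x)\to0.$$

**Step 3. Convergence of the value.** Since $e^\circ(x)$ minimizes $\hat{\mathcal L}(x,\cdot)$ over the constraint set,
$$0\le\mathbb V_j(e^\circ)-\mathbb V^*_{j,K+1}\le2\int\sup_e|\hat{\mathcal L}(x,e)-\mathcal L(x,e)|\,dP_X(x)\to_p0.$$
No uniqueness of the minimizer is needed. ∎

### A.4 Proof of Proposition 1

Each quantity in (1) depends on $e_1,\dots,e_{T-K}$ only through $\sum_{t\le T-K}r_te_t$.

Suppose (9) holds. Use $1/2$ in the first $K+1$ stages, the ratio (9) in stages $K+2,\dots,T-K$, and $e_t^*$ afterwards. This allocation lies in $\mathcal E_{K+1}$ and preserves the sum, so it has variance $\mathbb V^*_{j,0}$.

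Conversely, if the two minima agree, a minimizer over $\mathcal E_{K+1}$ also minimizes over $\mathcal E_0$. Its ratio (9) is a weighted average of numbers in $[\delta,1-\delta]$. ∎
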